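\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hH}{\widehat{H}_{n1}}
\newcommand{\tH}{\widetilde{H}_{n1}}

\begin{document}

\title{Sharp convergence rates for non-linear PCA of matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We strengthen the root-$n$ consistency theorem of MNPCA, a kernel method for reducing the rows and columns of $p_1\times p_2$ matrix data. The known theorem concerns an operator on the span of all singular vectors in the sample, whereas the algorithm builds its basis from the leading ones only. With no additional assumptions, we show that a basis of one random singular pair per observation suffices for a corrected estimator to satisfy a minimax optimal finite-sample bound and a central limit theorem. For the original algorithm, with rotation invariant kernels and under regularity conditions, we prove that root-$n$ consistency holds if and only if the kernel on the opposite side of the matrix has eigenvalues of order $\cO(k^{-3/2})$. The Laplace kernel gives the exact rate $n^{-1/(p_2-1)}$ when $p_2\geq4$. The Gaussian kernel gives the root-$n$ rate, even in the trace norm, for all absolutely continuous data with finite fourth moments.
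\end{abstract}

\section{Introduction}

Images and many other modern data come as samples $X_1,\ldots,X_n$ of matrices, and it is desirable to reduce their dimension while keeping the rows and columns apart. A standard linear tool for this is (2D)$^2$PCA \cite{zhang}. Virta and Artemiou \cite{va} introduced its non-linear extension, MNPCA, which maps the left and right singular vectors of each observation into two reproducing kernel Hilbert spaces (RKHS). The left directions of the method are eigenvectors of a covariance-type operator $H_1$. The main asymptotic result, \cite[Theorem~1]{va}, states that the empirical version $H_{n1}$ of this operator satisfies
\begin{align}\label{eq:old}
\|H_{n1}-H_1\|=\cO_p(n^{-1/2})
\end{align}
in the Hilbert--Schmidt norm, provided that the data have finite fourth moments.

For data of rank $r$, representing $H_{n1}$ takes a basis of size up to $rn$. The algorithm in \cite[Theorem~2]{va} uses instead the first $m$ singular pairs of each observation, with $m=1$ as the default. When $m<r$, it computes a different operator $\hH$, to which \eqref{eq:old} does not apply. To our knowledge, no rate of convergence is known for $\hH$.

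The authors of \cite{lin} use a closely related feature map in supervised dimension reduction. For vector data, restricting to a small basis is known as the Nystr\"om method. It has been analyzed for the reconstruction error of kernel PCA \cite{sterge20,sterge22}, for mean embeddings \cite{chatalic} and for quadrature \cite{hayakawa}. In kernel PCA, however, one basis element per observation reproduces the empirical covariance operator exactly. Two new difficulties arise for matrices. The leading singular vectors have to represent the remaining ones, which depend on them and follow other distributions. Moreover, the right-hand basis enters the middle of the left-hand operator, where its errors all have the same sign and do not average out.

Our contributions are the following. (i) We define a corrected estimator and prove a theorem that contains \eqref{eq:old} as a special case. Under exactly the assumptions of \cite[Theorem~1]{va}, and with a basis of size $n$, it gives a minimax optimal finite-sample bound and asymptotic equivalence with $H_{n1}$. (ii) We give a lower bound for the error of the uncorrected estimator which holds for every basis of size at most $(1-\varepsilon)rn$, however it is chosen. (iii) For rotation invariant kernels, we find necessary and sufficient conditions for the original algorithm to be root-$n$ consistent and to have the same limiting distribution as $H_{n1}$. (iv) For Gaussian and polynomial kernels, we obtain both conclusions in the stronger trace norm, with a basis of polylogarithmic size.

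Several ideas in the proofs come from earlier work. Comparing a projection with an importance sampling average is familiar from kernel quadrature \cite{bach}. The recursion behind our upper bound adapts the multilevel argument of \cite{ww} and \cite[Lemma~1]{krieg}. Our lower bound uses the principle that the high-frequency part of a kernel matrix resembles a multiple of the identity, see \cite{barzilai} and the references there. That Gaussian kernels extrapolate extremely accurately is also known, see \cite{karvonen}. Finally, the central limit theorem for $H_{n1}$ itself and the passage from operators to eigenvectors are standard \cite{bosq}, as is the two-point argument for the minimax bound.

Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:compressed} defines the estimators. The main results are stated in Section~\ref{sec:consistency}. Section~\ref{sec:coordinate} treats computation, Section~\ref{sec:examples} gives two examples and Section~\ref{sec:discussion} lists open questions. The proofs are in the Appendix.

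\section{Notation and definitions}\label{sec:notation}

Let $p_1,p_2\geq2$ and let $\kappa_1,\kappa_2$ be continuous positive semi-definite kernels on the unit spheres $\mathbb{S}^{p_1-1},\mathbb{S}^{p_2-1}$. Values outside the spheres play no role in MNPCA. We denote the corresponding separable RKHS by $\cH_1,\cH_2$ and write
\[
\phi(u):=\kappa_1(\cdot,u),\qquad \psi(v):=\kappa_2(\cdot,v),\qquad C_t:=\max_x\kappa_t(x,x),\quad t=1,2.
\]
A kernel is odd if $\kappa(-x,y)=-\kappa(x,y)$ and even if $\kappa(-x,y)=\kappa(x,y)$. The even and odd versions of a Gaussian or Laplace kernel $\kappa$ are $\kappa(x,y)\pm\kappa(-x,y)$.

The symbol $\|\cdot\|$ stands for the norm of a Hilbert space and, for operators and matrices, for the Hilbert--Schmidt norm. The operator and trace norms are $\|\cdot\|_\op$ and $\|\cdot\|_\tr$, and $(g\otimes f)h:=\langle f,h\rangle g$. We repeatedly use
\begin{align}\label{eq:product}
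\|AA^*-BB^*\|\leq\|AA^*-BB^*\|_\tr\leq(\|A\|+\|B\|)\|A-B\|.
\end{align}
Convergence in distribution is denoted by $\rightsquigarrow$, and $\xi_n\asymp_p c_n$ means that both $\xi_n/c_n$ and $c_n/\xi_n$ are $\cO_p(1)$. Densities on a sphere are taken with respect to its uniform probability measure $\omega$.

A kernel is \emph{invariant} if it is a function of $x'y$. We recall some classical facts \cite{schoenberg,atkinson}. If $\kappa_2$ is invariant, it has a uniformly convergent expansion $\kappa_2=\sum_{\ell\geq0}\lambda_\ell Z_\ell$. Here $\lambda_\ell\geq0$, and $Z_\ell$ is the kernel of the $L^2(\omega)$-projection onto the spherical harmonics of degree $\ell$, a space of dimension $d_\ell\asymp\ell^{p_2-2}$. We have $Z_\ell(x,x)=d_\ell$ and $Z_\ell(-x,y)=(-1)^\ell Z_\ell(x,y)$. If $x'y=0$, then $|Z_\ell(x,y)|=\rho_\ell d_\ell$, where
\begin{align}\label{eq:rho}
\rho_{2k+1}=0,\qquad \rho_{2k}=\prod_{i=1}^k\frac{2i-1}{2i+p_2-3}.
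\end{align}
In particular, $\rho_\ell\to0$ when $p_2\geq3$.

Let $\mu_1\geq\mu_2\geq\cdots$ list the positive $\lambda_\ell$, each repeated $d_\ell$ times, followed by zeros if the list is finite. These are the eigenvalues of $\kappa_2$. We set
\[
\theta(N):=\sum_{k\geq1}\min\{\mu_k,\mu_N\}=N\mu_N+\sum_{k>N}\mu_k.
\]
For $\alpha>0$, we have $\theta(N)=\cO(N^{-\alpha})$ if and only if $\mu_k=\cO(k^{-1-\alpha})$, and the same holds with $o$ in place of $\cO$.

\section{Compressed MNPCA}\label{sec:compressed}

Let $X$ be a random $p_1\times p_2$ matrix. Our first assumption collects the hypotheses of \cite[Theorem~1]{va}.

\begin{assumption}\label{assu:basic}
The two kernels are both odd or both even. Almost surely, $X$ has rank $r\geq1$ and its positive singular values satisfy $\sigma_1>\cdots>\sigma_r$. Moreover, $\E\|X\|_\op^4<\infty$.
\end{assumption}

Let $(u_j,v_j)$ be the $j$th singular pair of $X$, its joint sign being chosen by an independent fair coin, and let $s:=\sigma_1+\cdots+\sigma_r$. Following \cite{va}, define
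\[
U:=\sum_{j=1}^r\sigma_j\,\phi(u_j)\otimes\psi(v_j),\qquad Y:=U-\E U,\qquad H_1:=\E(YY^*).
\]
The operator $U$ does not depend on the signs, and $\|U\|\leq(C_1C_2)^{1/2}s$. We denote by $\mathcal{G}$ the centered Gaussian Hilbert--Schmidt operator having the same covariance as $YY^*$.

The observations $X_1,\ldots,X_n$ are independent copies of $X$. The subscript $i$ marks quantities computed from $X_i$, and a bar denotes the average over $i$. The estimator in \eqref{eq:old} is $H_{n1}:=n^{-1}\sum_i(U_i-\bar U)(U_i-\bar U)^*$. We only treat the left-hand operator, since transposing the data gives the results for the right-hand one.

A choice of basis amounts to a pair of orthogonal projections $\Pi_1,\Pi_2$ on $\cH_1,\cH_2$, which may depend measurably on the sample and on auxiliary randomness. Write $Q_t:=I-\Pi_t$. The \emph{leading basis} of order $m$ projects onto the spans of $\phi(u_{ij})$ and of $\psi(v_{ij})$, $i\leq n$, $j\leq m$. As verified in Section~\ref{sec:coordinate}, the algorithm of \cite{va} diagonalizes
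\[
\hH:=\Pi_1\Big(\frac1n\sum_{i=1}^nU_i\Pi_2U_i^*-\bar U\Pi_2\bar U^*\Big)\Pi_1,
\]
which is $H_{n1}$ with $\Pi_1U_i\Pi_2$ in place of $U_i$. The product $U_iU_i^*$ involves only the $r^2$ values $\kappa_2(v_{ij},v_{ik})$, so it can be evaluated without any right-hand basis. This suggests the \emph{corrected estimator}
\[
\tH:=\Pi_1\Big(\frac1n\sum_{i=1}^nU_iU_i^*-\bar U\Pi_2\bar U^*\Big)\Pi_1.
\]
Both estimators are positive semi-definite, and
\begin{align}\label{eq:bias}
\tH-\hH=\Pi_1B_n\Pi_1,\qquad B_n:=\frac1n\sum_{i=1}^nU_iQ_2U_i^*.
\end{align}
For the leading basis of order $m=r$, both are equal to $H_{n1}$.

\section{Sample consistency}\label{sec:consistency}

We begin with the corrected estimator. Let $L$ be a random index with $\mathrm{P}(L=j\mid X)=\sigma_j/s$. All random indices are taken to be independent of the coins that fix the signs.

\begin{assumption}\label{assu:cover}
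There are a random index $J\in\{1,\ldots,r\}$ and a constant $M\geq1$ such that, for all $f\in\cH_1$ and $g\in\cH_2$,
\[
\E f(u_L)^2\leq M\,\E f(u_J)^2,\qquad \E g(v_L)^2\leq M\,\E g(v_J)^2.
\]
The ranges of $\Pi_1$ and $\Pi_2$ contain $\phi(u_{iJ_i})$ and $\psi(v_{iJ_i})$, respectively, for all $i\leq n$, where the $(X_i,J_i)$ are independent copies of $(X,J)$.
\end{assumption}

Assumption~\ref{assu:cover} need not restrict the data, because the choice $J=L$ always gives $M=1$. It therefore holds with $M=1$ for the leading basis of order $r$. It also holds with $M=1$ for the \emph{sampled basis}, which consists of a single singular pair from each observation, drawn with probability proportional to its singular value.

\begin{theorem}\label{theo:main}
Under Assumptions~\ref{assu:basic} and \ref{assu:cover}, the following hold.
\begin{itemize}
\item[a)] For every $n\geq1$,
\[
\E\|\tH-H_1\|\leq15\,C_1C_2\sqrt{\frac{M\,\E s^4}{n}}.
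\]
\item[b)] As $n\to\infty$, we have $\|\tH-H_{n1}\|=o_p(n^{-1/2})$ and $\sqrt n(\tH-H_1)\rightsquigarrow\mathcal{G}$.
\end{itemize}
Conversely, fix the kernels and $\tau>0$. Over the distributions satisfying Assumption~\ref{assu:basic} (with any $r$) and $\E s^4\leq\tau$, every estimator of $H_1$ has maximal expected error at least $c\,C_1C_2\sqrt{\tau/n}$, where $c>0$ is an absolute constant.
\end{theorem}

With the leading basis of order $r$, Theorem~\ref{theo:main} implies \eqref{eq:old}. With the sampled basis, it shows that an $r$ times smaller eigenproblem gives the same limiting distribution and is minimax optimal up to an absolute constant, for all kernels and dimensions. The bound passes to eigenvectors without the finite rank condition of \cite[Corollary~1]{va}.

\begin{corollary}\label{cor:eigen}
Let Assumptions~\ref{assu:basic} and \ref{assu:cover} hold, and let the $k$th eigenvalue $\nu_k$ of $H_1$ be positive and simple, at distance $\gamma_k$ from the rest of the spectrum. If $a_k,\widetilde a_k$ are $k$th unit eigenvectors of $H_1,\tH$ with $\langle a_k,\widetilde a_k\rangle\geq0$, then
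\[
\E\|\widetilde a_k-a_k\|\leq\frac{43\,C_1C_2}{\gamma_k}\sqrt{\frac{M\,\E s^4}{n}}.
\]
\end{corollary}

We next ask whether the correction is needed. By \eqref{eq:bias}, this is a question about the size of $B_n$.

\begin{assumption}\label{assu:lower}
We have $p_2\geq3$, the kernel $\kappa_2$ is invariant and each $v_j$ has a density. The matrix $(\kappa_1(x_j,x_k))_{j,k=1}^r$ is non-singular for all orthonormal $x_1,\ldots,x_r$.
\end{assumption}

The last condition holds if $\kappa_1(x,y)=h(x'y)$ with $h(1)>h(0)\geq0$. This covers the linear kernel and the odd and even Gaussian and Laplace kernels.

\begin{theorem}\label{theo:lower}
Let Assumptions~\ref{assu:basic} and \ref{assu:lower} hold and let $\varepsilon,\delta\in(0,1)$. There exist $c>0$ and a positive integer $C$ such that, for all large $n$, with probability at least $1-\delta$,
\[
\|\hH-H_{n1}\|_\op\geq c\,\theta(Cn)
\]
simultaneously for all $\Pi_1$ and all $\Pi_2$ of rank at most $(1-\varepsilon)rn$.
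\end{theorem}

Thus no selection rule for the basis removes the bias, unless the basis has nearly the full size $rn$. For a matching upper bound we need the leading singular vectors to cover the spheres.

\begin{assumption}\label{assu:density}
All $u_j$ and $v_j$ have bounded densities, and the densities of $u_1$ and $v_1$ are bounded away from zero.
\end{assumption}

\begin{theorem}\label{theo:threshold}
Let Assumptions~\ref{assu:basic}, \ref{assu:lower} and \ref{assu:density} hold, and use the leading basis of order $m$, where $1\leq m<r$. Then,
\begin{itemize}
\item[a)] $\|\hH-H_1\|=\cO_p(n^{-1/2})$ if and only if $\mu_k=\cO(k^{-3/2})$;
\item[b)] $\sqrt n(\hH-H_1)\rightsquigarrow\mathcal{G}$ if and only if $\mu_k=o(k^{-3/2})$;
\item[c)] if $\mu_k\asymp k^{-1-\alpha}$ with $0<\alpha<1/2$, then $\|\hH-H_1\|\asymp_pn^{-\alpha}$.
\end{itemize}
\end{theorem}

The rate of the \emph{left} operator is thus decided by the \emph{right} kernel alone, and increasing $m$ does not change it until $m=r$. Parts a) and b) assume no regular decay of the eigenvalues.

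Finally, for very smooth kernels we can drop Assumption~\ref{assu:density} and strengthen the norm.

\begin{assumption}\label{assu:entire}
For $t=1,2$, we have $\kappa_t(x,y)=\sum_{k\geq0}b_{tk}(x'y)^k$, where $b_{tk}\geq0$ and $b_{tk}^{1/k}\to0$. The distributions of $u_1$ and $v_1$ have non-zero absolutely continuous components.
\end{assumption}

Odd and even Gaussian and polynomial kernels have this form. The second condition holds for every absolutely continuous $X$, since the singular vectors of a standard Gaussian matrix are uniformly distributed. The vectors $u_2,\ldots,u_r$ are allowed to lie outside the support of $u_1$, and likewise on the right.

\begin{theorem}\label{theo:entire}
Let Assumptions~\ref{assu:basic} and \ref{assu:entire} hold and let $p:=\max\{p_1,p_2\}$. Suppose that, for large $n$, the ranges of $\Pi_1$ and $\Pi_2$ contain $\phi(u_{i1})$ and $\psi(v_{i1})$ for all $i\leq N_n:=\lceil(\log n)^{p-1}\rceil$. Then,
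\[
\|\hH-H_{n1}\|_\tr=o_p(n^{-a})\quad\mbox{for every }a>0,
\]
and $\sqrt n(\hH-H_1)\rightsquigarrow\mathcal{G}$ in the space of trace class operators. In particular, $\|\hH-H_1\|_\tr=\cO_p(n^{-1/2})$.
\end{theorem}

This applies to the leading basis of every order, and hence also to $H_{n1}$.

\section{Coordinate representation}\label{sec:coordinate}

Let the two bases be generated by points $x_1,\ldots,x_N$ and $y_1,\ldots,y_N$, with kernel matrices $K_1,K_2$. Let $\Phi$ and $\Psi$ map the $k$th coordinate vector of $\mathbb{R}^N$ to $\phi(x_k)$ and $\psi(y_k)$, and let $\dagger$ denote the Moore--Penrose inverse. Then $\Pi_2=\Psi K_2^\dagger\Psi^*$, and $V:=\Phi(K_1^\dagger)^{1/2}$ is a partial isometry with $VV^*=\Pi_1$. Define the $N\times r$ matrices $A_i,R_i$ and the $r\times r$ matrix $G_i$ by
\[
(A_i)_{kj}:=\sigma_{ij}\kappa_1(x_k,u_{ij}),\quad (R_i)_{kj}:=\kappa_2(y_k,v_{ij}),\quad (G_i)_{jk}:=\kappa_2(v_{ij},v_{ik}).
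\]
We have $F_i:=\Phi^*U_i\Psi=A_iR_i'$ and $\Phi^*U_iU_i^*\Phi=A_iG_iA_i'$. Therefore,
\begin{align*}
V^*\hH V&=(K_1^\dagger)^{1/2}\Big(\frac1n\sum_{i=1}^nF_iK_2^\dagger F_i'-\bar FK_2^\dagger\bar F'\Big)(K_1^\dagger)^{1/2},\\
V^*\tH V&=(K_1^\dagger)^{1/2}\Big(\frac1n\sum_{i=1}^nA_iG_iA_i'-\bar FK_2^\dagger\bar F'\Big)(K_1^\dagger)^{1/2}.
\end{align*}
The map $V$ sends the eigenvectors of these matrices with positive eigenvalues to those of $\hH$ and $\tH$. For the leading basis of order one, the first matrix is the matrix $P_1$ of \cite[Theorem~2]{va}.

Given the kernel values, and for $N\geq r$, either matrix can be formed and diagonalized in $\cO(nrN^2+N^3)$ operations. This count is $\cO(r^3n^3)$ for $H_{n1}$ and $\cO(rn^3)$ for the sampled basis. In fixed dimensions it is $\cO(n(\log n)^{2p-2})$ for the smallest basis allowed in Theorem~\ref{theo:entire}, although this last gain is practical only for small $p$.

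\section{Examples}\label{sec:examples}

\subsection{Gaussian data and the Laplace kernel}

Let $X$ have any non-degenerate Gaussian distribution on $\mathbb{R}^{p_1\times p_2}$. Its density lies between constant multiples of two centered isotropic Gaussian densities, under which all singular vectors are uniform. Hence Assumption~\ref{assu:density} holds.

Let both kernels be odd, or both even, Laplace kernels. The Laplace kernel on $\mathbb{S}^{p_2-1}$ has $\lambda_\ell\asymp\ell^{-p_2}$ \cite[Theorem~2]{geifman}. Its odd and even versions double the coefficients of one parity and remove the others, so $\mu_k\asymp k^{-1-1/(p_2-1)}$. For $p_2=3$ and $m<r$, Theorem~\ref{theo:threshold} shows that the original algorithm is root-$n$ consistent but does not have the limit $\mathcal{G}$. For $p_2\geq4$ and $m<r$, it gives
\[
\|\hH-H_1\|\asymp_pn^{-1/(p_2-1)}.
\]
For $28\times28$ matrices this is $n^{-1/27}$, whereas $\tH$ converges at the rate $n^{-1/2}$ on the same basis.

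\subsection{The effect on eigenvectors}

The bias can also rotate the estimated directions. Let $p_1=2$ and $p_2\geq4$, let $\kappa_1$ be linear and let $\kappa_2$ be an odd Laplace kernel. Let $X=AO'$, where $O$ is a uniformly distributed $p_2\times2$ matrix with orthonormal columns. The matrix $A$ is independent of $O$ and equals $\mathrm{diag}(2,1)$ or $T\,\mathrm{diag}(3,1)$ with equal probabilities, $T$ being the rotation by $\pi/4$.

\begin{corollary}\label{cor:example}
In this model $H_1$ has rank two and distinct eigenvalues. For the leading basis of order one, the first unit eigenvectors $\widehat a_1$ and $\widetilde a_1$ of $\hH$ and $\tH$, with signs aligned to $a_1$, satisfy
\[
\|\widehat a_1-a_1\|\asymp_pn^{-1/(p_2-1)}\quad\mbox{and}\quad\|\widetilde a_1-a_1\|=\cO_p(n^{-1/2}).
\]
\end{corollary}

The model meets all conditions of \cite[Corollary~1]{va}. That result is correct for the eigenvectors of $H_{n1}$, but it does not extend to those returned by the uncorrected algorithm.

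\section{Discussion}\label{sec:discussion}

Three questions remain open. Firstly, we have used exact inverses of the kernel matrices, as in \cite[Theorem~2]{va}. The experiments in \cite{va} use regularized inverses, which our results do not cover.

Secondly, the exponent $3/2$ has been established for invariant kernels and $p_2\geq3$. Our lower bound uses the decay in \eqref{eq:rho}, which fails for even kernels on the circle, and we do not have a spectral criterion for general kernels.

Thirdly, when $\mu_k\asymp k^{-3/2}$, the bias and the sampling error of $\hH$ have the same order. It would be interesting to identify the limiting distribution, if one exists, in this boundary case.

\appendix

\section{Proofs of theoretical results}

The proof of Theorem~\ref{theo:main} rests on the following lemma, which holds equally with the two sides interchanged.

\begin{lemma}\label{lem:span}
Let Assumptions~\ref{assu:basic} and \ref{assu:cover} hold. Let $w_1,\ldots,w_r$ be measurable functions of the singular value decomposition of $X$, with values in a separable Hilbert space $\mathcal{K}$. Suppose that $\max_j\|w_j\|\leq b$ for a random variable $b$ with $\E b^2<\infty$, and put $T:=\sum_j(\sigma_j/s)\,\phi(u_j)\otimes w_j$. Then,
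\[
\E\|Q_1\bar T\|^2\leq\frac{4MC_1\E b^2}{n}\quad\mbox{and}\quad\|Q_1\bar T\|=o_p(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Let $\{e_k\}$ be an orthonormal basis of $\mathcal{K}$. By the Cauchy--Schwarz inequality and Assumption~\ref{assu:cover}, for all $f\in\cH_1$,
\[
\big(\E\{f(u_L)\langle w_L,e_k\rangle\}\big)^2\leq M\,\E\langle w_L,e_k\rangle^2\;\E f(u_J)^2.
\]
The Riesz theorem, applied in the $L^2$-space of the distribution of $u_J$, gives functions $h_k$ such that $\E h_k(u_J)^2\leq M\,\E\langle w_L,e_k\rangle^2$ and
\[
\E\{f(u_J)h_k(u_J)\}=\E\{f(u_L)\langle w_L,e_k\rangle\}=\langle f,(\E T)e_k\rangle,\qquad f\in\cH_1.
\]
The series $h:=\sum_kh_ke_k$ converges in mean square, and $\E\|h(u_J)\|^2\leq M\E b^2$. Hence $W:=\phi(u_J)\otimes h(u_J)$ satisfies $\E W=\E T$ and
\[
\E\|T-W\|^2\leq(1+\sqrt M)^2C_1\E b^2\leq4MC_1\E b^2.
\]
Since $Q_1W_i=0$ for all $i\leq n$, we have $Q_1\bar T=Q_1\Xi_n$, where $\Xi_n:=\bar T-\bar W$ is an average of independent centered operators. The first claim follows from $\E\|\Xi_n\|^2=\E\|T-W\|^2/n$.

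For the second claim, let $\cH_0$ be the closed span of the $\phi(x)$ with $x$ in the support of $u_J$. If $f\perp\cH_0$, then $\E f(u_L)^2=0$ by Assumption~\ref{assu:cover}, so that almost surely $f(u_j)=0$ for all $j\leq r$. By separability, the range of $T-W$ is almost surely contained in $\cH_0$. Let $\Gamma_q$ be finite-rank projections increasing to the projection onto $\cH_0$. Then,
\[
\sqrt n\|Q_1\Xi_n\|\leq\|Q_1\Gamma_q\|_\op\sqrt n\|\Xi_n\|+\sqrt n\|(I-\Gamma_q)\Xi_n\|.
\]
The points $u_{iJ_i}$ are almost surely dense in the support of $u_J$, and $\phi$ is continuous. Thus, for fixed $q$, we have $\|Q_1\Gamma_q\|_\op\to0$ almost surely, and the first term is $o_p(1)$. The second term has second moment $\E\|(I-\Gamma_q)(T-W)\|^2$. This does not depend on $n$ and tends to zero as $q\to\infty$ by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Write $\Sigma_n:=n^{-1}\sum_iU_iU_i^*$ and $\delta_n:=C_1C_2(\E s^4/n)^{1/2}$. We have $H_{n1}=\Sigma_n-\bar U\bar U^*$ and $\Sigma_n-\Pi_1\Sigma_n\Pi_1=Q_1\Sigma_n+\Pi_1\Sigma_nQ_1$. Applying \eqref{eq:product} to $\bar U$ and $\Pi_1\bar U\Pi_2$, we get
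\begin{align}\label{eq:split}
\|\tH-H_{n1}\|\leq2\|Q_1\Sigma_n\|+2\|\bar U\|\big(\|Q_1\bar U\|+\|Q_2\bar U^*\|\big).
\end{align}
Lemma~\ref{lem:span} applies to $T=UU^*$ with $w_j=sU\psi(v_j)$ and $b=C_1^{1/2}C_2s^2$. It applies to $T=U$ with $w_j=s\psi(v_j)$ and $b=C_2^{1/2}s$, and its right-hand version applies to $U^*$. Thus,
\[
\E\|Q_1\Sigma_n\|^2\leq4M\delta_n^2,\qquad \max\{\E\|Q_1\bar U\|^2,\E\|Q_2\bar U^*\|^2\}\leq\frac{4MC_1C_2\E s^2}{n},
\]
and all three norms are $o_p(n^{-1/2})$. As $\E\|\bar U\|^2\leq C_1C_2\E s^2$, the right-hand side of \eqref{eq:split} is $o_p(n^{-1/2})$, and its expectation is at most $12\sqrt M\delta_n$. Furthermore,
\[
\E\|H_{n1}-H_1\|\leq\E\|\Sigma_n-\E\Sigma_n\|+\E\{(\|\bar U\|+\|\E U\|)\|\bar Y\|\}\leq\delta_n+2\delta_n.
\]
This proves a) and the first claim in b). The second follows from
\begin{align}\label{eq:linear}
H_{n1}-H_1=\frac1n\sum_{i=1}^n(Y_iY_i^*-H_1)-\bar Y\bar Y^*,\qquad\|\bar Y\bar Y^*\|_\tr=\cO_p(1/n),
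\end{align}
and the central limit theorem for i.i.d.\ square integrable elements of a separable Hilbert space \cite{bosq}.

For the converse, choose $u,v$ with $\kappa_1(u,u)=C_1$ and $\kappa_2(v,v)=C_2$, and put $t:=\tau^{1/4}/2$. Let $X=2tuv'$ with probability $\pi$ and $X=tuv'$ otherwise. Then $\E s^4\leq\tau$ and $H_1=t^2\pi(1-\pi)C_2\,\phi(u)\otimes\phi(u)$. The values $\pi_0=1/4$ and $\pi_1=1/4+1/(8\sqrt n)$ give operators at distance at least $3C_1C_2t^2/(64\sqrt n)$. The Kullback--Leibler divergence between the two sample distributions is at most $n(\pi_1-\pi_0)^2/\{\pi_0(1-\pi_0)\}=1/12$, so their total variation distance is below $1/2$ by Pinsker's inequality. By the triangle inequality, the two expected errors of any estimator sum to at least half the distance between the operators.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eigen}]
Weyl's inequality gives $\|(H_1-\nu_kI)\widetilde a_k\|\leq2\|\tH-H_1\|_\op$. The left-hand side is at least $\gamma_k(1-\langle a_k,\widetilde a_k\rangle^2)^{1/2}\geq\gamma_k\|\widetilde a_k-a_k\|/\sqrt2$. It remains to use Theorem~\ref{theo:main} and $30\sqrt2<43$.
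\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
We first reduce the claim to one about the right singular vectors. Let $\Delta:=H_{n1}-\hH$ and $S:=n^{-1}\sum_i(U_i-\bar U)Q_2(U_i-\bar U)^*$. Then $0\preceq S\preceq H_{n1}$ and $\hH=\Pi_1(H_{n1}-S)\Pi_1$. Hence $\Pi_1S\Pi_1=\Pi_1\Delta\Pi_1$ and $Q_1SQ_1\preceq Q_1\Delta Q_1$, so that every unit vector $f$ satisfies
\begin{align}\label{eq:blocks}
\langle f,Sf\rangle\leq2\langle\Pi_1f,S\Pi_1f\rangle+2\langle Q_1f,SQ_1f\rangle\leq2\|\Delta\|_\op.
\end{align}

Let $\{f_k\}$ be an orthonormal basis of $\cH_1$. The series $\sum_kf_k(x)f_k(y)$ converges uniformly to $\kappa_1(x,y)$ by Dini's theorem and the Cauchy--Schwarz inequality. The set of orthonormal $r$-tuples is compact. By Assumption~\ref{assu:lower}, there are therefore $q<\infty$ and $\gamma>0$ such that
\begin{align}\label{eq:frame}
\Big(\sum_{k=1}^qf_k(x_j)f_k(x_{j'})\Big)_{j,j'=1}^r\succeq\gamma I
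\end{align}
for all orthonormal $x_1,\ldots,x_r$. Let $Q$ project onto the orthogonal complement of the space spanned by the range of $\Pi_2$ and by $\bar U^*f_1,\ldots,\bar U^*f_q$. Then $I-Q$ has rank at most $(1-\varepsilon)rn+q$, and $\|Q_2(U_i-\bar U)^*f_k\|\geq\|QU_i^*f_k\|$ for $k\leq q$. Summing \eqref{eq:blocks} over $f_1,\ldots,f_q$ and using \eqref{eq:frame} gives
\begin{align}\label{eq:reduction}
2q\|\Delta\|_\op\geq\frac1n\sum_{i=1}^n\sum_{k=1}^q\Big\|\sum_{j=1}^rf_k(u_{ij})\sigma_{ij}Q\psi(v_{ij})\Big\|^2\geq\frac\gamma n\sum_{i,j}\sigma_{ij}^2\|Q\psi(v_{ij})\|^2.
\end{align}

We next study the kernel matrix of the $v_{ij}$. Let $g_j$ be the density of $v_j$, and call $(i,j)$ \emph{good} if $\sigma_{ij}\geq a$ and $g_j(v_{ij})\leq b$. Choose $a,b>0$ so that each pair is good with probability exceeding $1-\varepsilon/4$. By the law of large numbers, the number $n_0$ of good pairs is at least $(1-\varepsilon/4)rn$ with probability tending to one.

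Let $N:=Cn$, with $C$ to be chosen, and $\theta:=\theta(N)$. We may assume that $\theta>0$. Define $\kappa^\circ:=\sum_\ell\min\{\lambda_\ell,\mu_N\}Z_\ell$. Then $\kappa_2-\kappa^\circ$ is positive semi-definite and $\kappa^\circ(x,x)=\theta$. Since $\mu_N\leq\theta/N$,
\begin{align}\label{eq:between}
\int\kappa^\circ(x,y)^2\,d\omega(y)=\sum_k\min\{\mu_k,\mu_N\}^2\leq\frac{\theta^2}{N}.
\end{align}
For $x'y=0$, splitting the series at a degree $\ell_0$ gives
\begin{align}\label{eq:within}
\frac{|\kappa^\circ(x,y)|}{\theta}\leq\eta_N:=\inf_{\ell_0}\Big(\frac1N\sum_{\ell\leq\ell_0}d_\ell+\sup_{\ell>\ell_0}\rho_\ell\Big),
\end{align}
and $\eta_N\to0$ by \eqref{eq:rho}.

Let $K$ and $K^\circ$ be the matrices of $\kappa_2$ and $\kappa^\circ$ on the good $v_{ij}$, and put $D:=K^\circ/\theta-I$. The diagonal of $D$ vanishes. For entries from different observations we use independence, the density bound $b$ and \eqref{eq:between}. For entries from the same observation we use orthogonality and \eqref{eq:within}. This gives
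\[
\E\|D\|^2\leq r^2n\,(b/C+\eta_N^2).
\]
Take $C\geq32rb/(\varepsilon\delta)$. By Markov's inequality, for all large $n$, the event
\[
\|D\|^2\leq\varepsilon rn/16,\qquad n_0\geq(1-\varepsilon/4)rn
\]
has probability at least $1-\delta$. It does not involve $\Pi_1$ or $\Pi_2$.

On this event, at most $4\|D\|^2\leq\varepsilon rn/4$ eigenvalues of $K^\circ$ are below $\theta/2$, and the same holds for $K\succeq K^\circ$. By Ky Fan's maximum principle, the sum of $\|Q\psi(v_{ij})\|^2$ over the good pairs is at least the sum of the $n_0-\mathrm{rank}(I-Q)$ smallest eigenvalues of $K$. For large $n$ there are at least $\varepsilon rn/2$ of these, so their sum is at least $\varepsilon rn\theta/8$. Now \eqref{eq:reduction} gives the claim with $c=\gamma a^2\varepsilon r/(16q)$.
\end{proof}

The next lemma provides the matching upper bound.

\begin{lemma}\label{lem:upper}
Let Assumption~\ref{assu:basic} hold, let $\kappa_2$ be invariant and let $v_1$ have a density $g\geq c_0>0$. Use a leading basis of any order. If $\mu_k=\cO(k^{-1-\alpha})$ with $0<\alpha\leq1/2$, then $\E\,\tr(B_n)=\cO(n^{-\alpha})$. The same holds with $o$ in place of $\cO$.
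\end{lemma}

\begin{proof}
Write $z_i:=v_{i1}$. Let $Q^{(n)}$ project onto the orthogonal complement of $\psi(z_1),\ldots,\psi(z_n)$, and define the non-increasing sequence
\[
t_n:=\sup_v\E\|Q^{(n)}\psi(v)\|^2\leq C_2.
\]
Fix $N\geq1$ and $v$, and let $Z:=\sum_{\ell:\lambda_\ell>\mu_N}Z_\ell$. Fewer than $N$ eigenvalues exceed $\mu_N$, so $\int Z(v,z)^2d\omega(z)=Z(v,v)\leq N$. By the orthogonality of the $Z_\ell$, the element $\psi_N:=\int Z(v,z)\psi(z)\,d\omega(z)$ satisfies
\[
\|\psi(v)-\psi_N\|^2=\sum_{\ell:\lambda_\ell\leq\mu_N}\lambda_\ell d_\ell\leq\theta(N).
\]
The average $\zeta:=n^{-1}\sum_{i=n+1}^{2n}Z(v,z_i)\psi(z_i)/g(z_i)$ has mean $\psi_N$, is independent of $Q^{(n)}$ and satisfies $Q^{(2n)}\zeta=0$. Hence $\|Q^{(2n)}\psi(v)\|\leq\|Q^{(n)}\{\psi(v)-\zeta\}\|$. The bias-variance decomposition, applied conditionally on $z_1,\ldots,z_n$, gives
\[
\E\|Q^{(2n)}\psi(v)\|^2\leq\theta(N)+\frac1n\int\frac{Z(v,z)^2}{g(z)}\,\E\|Q^{(n)}\psi(z)\|^2\,d\omega(z).
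\]
Consequently $t_{2n}\leq\theta(N)+Nt_n/(c_0n)$. For $n\geq4/c_0$, take $N=\lfloor c_0n/4\rfloor$. The sequence $x_n:=n^\alpha t_n$ then satisfies
\[
x_{2n}\leq(2n)^\alpha\theta(\lfloor c_0n/4\rfloor)+x_n/2.
\]
The first term on the right is bounded, and in the $o$-case it tends to zero. The same is therefore true of $x_n$ along powers of two and, by the monotonicity of $t_n$, along all integers.

Finally, the triangle and Cauchy--Schwarz inequalities give
\[
\tr(U_iQ_2U_i^*)=\|U_iQ_2\|^2\leq C_1s_i\sum_{j=1}^r\sigma_{ij}\|Q_2\psi(v_{ij})\|^2.
\]
This bound can only increase if $Q_2$ is replaced by the projection onto the orthogonal complement of the $\psi(z_k)$, $k\leq n$, $k\neq i$. That projection is independent of the $i$th observation, so $\E\,\tr(B_n)\leq C_1\E(s^2)\,t_{n-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:threshold}]
Let $b$ and $c_0$ be the upper and lower density bounds in Assumption~\ref{assu:density}. Then $\E f(u_L)^2\leq\sum_j\E f(u_j)^2\leq(rb/c_0)\E f(u_1)^2$, and similarly on the right. Thus Assumption~\ref{assu:cover} holds with $J=1$, and Theorem~\ref{theo:main} and \eqref{eq:bias} give
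\[
\|\hH-H_{n1}\|\leq\tr(B_n)+o_p(n^{-1/2}).
\]
Together with Lemma~\ref{lem:upper} and $\sqrt n(H_{n1}-H_1)\rightsquigarrow\mathcal{G}$, this proves sufficiency in a) and b), and the upper bound in c).

As $\Pi_2$ has rank at most $mn$, Theorem~\ref{theo:lower} applies with $\varepsilon=1-m/r$. In c) we have $\theta(Cn)\asymp n^{-\alpha}$ for every fixed $C$, whereas $\|H_{n1}-H_1\|=o_p(n^{-\alpha})$. This gives the lower bound in c).

If $\|\hH-H_1\|=\cO_p(n^{-1/2})$, then also $\|\hH-H_{n1}\|=\cO_p(n^{-1/2})$. Theorem~\ref{theo:lower} with $\delta=1/2$ then gives $\theta(Cn)=\cO(n^{-1/2})$. Since $\theta$ is non-increasing, $\mu_k=\cO(k^{-3/2})$. This proves necessity in a).

Suppose finally that $\sqrt n(\hH-H_1)\rightsquigarrow\mathcal{G}$. The positive semi-definite operators $D_n:=\sqrt n(\tH-\hH)$ then form a tight sequence. For fixed $f\in\cH_1$, the variables
\[
\xi_n:=\sqrt n\langle f,(\tH-H_1)f\rangle\quad\mbox{and}\quad\xi_n':=\sqrt n\langle f,(\hH-H_1)f\rangle
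\]
have the same limiting distribution, and $\xi_n\geq\xi_n'$. The non-negative variable $\arctan\xi_n-\arctan\xi_n'$ thus has mean tending to zero. By tightness, $\langle f,D_nf\rangle=\xi_n-\xi_n'=o_p(1)$. Letting $f$ range over a countable dense set shows that every subsequential limit of $D_n$ is zero. Hence $\|\hH-H_{n1}\|=o_p(n^{-1/2})$, and Theorem~\ref{theo:lower} gives $\theta(Cn)=o(n^{-1/2})$, that is, $\mu_k=o(k^{-3/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:entire}]
We use two known results. By the Brudnyi--Ganzburg inequality \cite{bg}, a polynomial $g$ of degree at most $\ell$ on a convex body $\mathcal{B}\subset\mathbb{R}^{p_1}$ satisfies
\[
\sup_{\mathcal{B}}|g|\leq\{4p_1\mathrm{vol}(\mathcal{B})/\mathrm{vol}(\mathcal{E})\}^\ell\sup_{\mathcal{E}}|g|
\]
for every $\mathcal{E}\subset\mathcal{B}$ of positive measure. Take $\mathcal{B}$ to be the unit ball and $\mathcal{E}$ the cone over a subset $S$ of the sphere. For homogeneous $g$ of degree $\ell$, we get
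\begin{align}\label{eq:remez}
\|g\|_\infty\leq\{4p_1/\omega(S)\}^\ell\sup_S|g|,
\end{align}
where $\|\cdot\|_\infty$ is the supremum over the sphere. Secondly, the positivity sets of a $d$-dimensional vector space of functions have Vapnik--Chervonenkis dimension at most $d$ \cite{dudley}. The expected maximal difference between their probabilities and their empirical frequencies in $N$ independent draws is therefore at most $C_0\sqrt{d/N}$, with $C_0$ absolute \cite[Theorem~8.3.23]{vershynin}.

Identify $\phi(u)$ with $(b_{1k}^{1/2}u^{\otimes k})_{k\geq0}$, and $\cH_1$ with the closed span of these vectors in $\mathcal{F}:=\bigoplus_{k\geq0}(\mathbb{R}^{p_1})^{\otimes k}$. The indices $k$ with $b_{1k}>0$ all have the parity of the kernel. Fix $\delta\in(0,1)$ and let $\ell=\ell_n\sim\delta\log n$ be a positive integer of that parity. For $f\in\cH_1$ with $\|f\|\leq1$, truncating the series $f(u)=\langle f,\phi(u)\rangle$ at degree $\ell$ gives a polynomial $g$ with
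\begin{align}\label{eq:taylor}
\|f-g\|_\infty\leq\beta_\ell:=\Big(\sum_{k>\ell}b_{1k}\Big)^{1/2}.
\end{align}
Multiplying its terms by powers of $u'u$, we may take $g$ to be homogeneous of degree $\ell$. Assumption~\ref{assu:entire} implies that $\beta_\ell^{1/\ell}\to0$.

There are $c_0,c_1>0$ and a set of $\omega$-measure $2c_1$ on which the distribution of $u_1$ dominates $c_0\omega$. Let $\Lambda:=8p_1/c_1$. For non-zero homogeneous $g$ of degree $\ell$, \eqref{eq:remez} shows that $\{|g|\leq\Lambda^{-\ell}\|g\|_\infty\}$ has $\omega$-measure below $c_1$. Hence $u_1$ belongs to at least one of the two sets $\{\pm g>\Lambda^{-\ell}\|g\|_\infty\}$ with probability at least $c_0c_1$, and one of them has probability at least $c_0c_1/2$. These are positivity sets of a space of dimension at most $(\ell+1)^{p_1-1}+1\leq\{\delta+o(1)\}N_n$. By Markov's inequality, outside an event of probability at most $2C_0\sqrt\delta/(c_0c_1)+o(1)$, all homogeneous $g$ of degree $\ell$ satisfy
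\begin{align}\label{eq:norming}
\|g\|_\infty\leq\Lambda^\ell\max_{i\leq N_n}|g(u_{i1})|.
\end{align}

A function $f$ in the range of $Q_1$ vanishes at $u_{i1}$ for $i\leq N_n$. If also $\|f\|\leq1$, then \eqref{eq:taylor} and \eqref{eq:norming} give $\|f\|_\infty\leq2\Lambda^\ell\beta_\ell$. Taking the supremum over such $f$,
\[
\epsilon_1:=\sup_u\|Q_1\phi(u)\|\leq2\Lambda^\ell\beta_\ell=o(n^{-a})\quad\mbox{for every }a>0.
\]
As $\delta$ was arbitrary, $\epsilon_1=o_p(n^{-a})$. The same argument applies to $\epsilon_2:=\sup_v\|Q_2\psi(v)\|$. Now $\|U_i-\Pi_1U_i\Pi_2\|\leq s_i(C_2^{1/2}\epsilon_1+C_1^{1/2}\epsilon_2)$, so \eqref{eq:product} yields
\[
\|\hH-H_{n1}\|_\tr\leq2(C_1C_2)^{1/2}(C_2^{1/2}\epsilon_1+C_1^{1/2}\epsilon_2)\,\frac1n\sum_{i=1}^n(s_i+\bar s)^2=o_p(n^{-a}).
\]

It remains to prove the trace class limit for $H_{n1}$. Let $D$ multiply the $k$th summand of $\mathcal{F}$ by $(2p_1)^{-k/2}$, so that $\|D\|^2=\sum_k2^{-k}=2$. We have $\phi(u)=D\phi^\circ(u)$, where $\|\phi^\circ(u)\|^2=\sum_k(2p_1)^kb_{1k}<\infty$. Define $Y^\circ$ as $Y$, but with $\phi^\circ$ in place of $\phi$. Then $YY^*=DY^\circ Y^*$ and $\E\|Y^\circ Y^*\|^2<\infty$, so the central limit theorem applies to $Y^\circ Y^*$ in the Hilbert--Schmidt norm. Since $\|DA\|_\tr\leq\sqrt2\|A\|$, the claim follows from the continuous mapping theorem and \eqref{eq:linear}.
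\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:example}]
Identify $\cH_1$ with $\mathbb{R}^2$ and let $\alpha:=1/(p_2-1)<1/2$. Up to signs, $v_1,v_2$ are the columns of $O$. As $\kappa_2$ is odd and invariant, $\E U=0$ and $\kappa_2(v_1,v_2)=0$. Therefore,
\[
H_1=C_2\,\E(AA')=\frac{C_2}{2}\begin{pmatrix}9&4\\4&6\end{pmatrix},\qquad B:=\E(u_2u_2')=\frac14\begin{pmatrix}1&-1\\-1&3\end{pmatrix}.
\]
The matrix $H_1$ has eigenvalues $\nu_1>\nu_2>0$ and does not commute with $B$, so $a_2'Ba_1\neq0$. Assumption~\ref{assu:cover} holds with $J=1$, because $\E(u_1u_1')$ is non-singular and $v_1,v_L$ are both uniform. The claim for $\widetilde a_1$ thus follows from Corollary~\ref{cor:eigen}.

With probability tending to one, $\Pi_1=I$. As $Q_2\psi(v_{i1})=0$ and $\sigma_{i2}=1$,
\[
B_n=\frac1n\sum_{i=1}^n\|Q_2\psi(v_{i2})\|^2u_{i2}u_{i2}'.
\]
The weights in this sum are bounded functions of $O_1,\ldots,O_n$, which are independent of the matrices $u_{i2}u_{i2}'$. Conditioning on them gives $B_n=\tr(B_n)B+\cO_p(n^{-1/2})$. By \eqref{eq:bias} and Theorem~\ref{theo:main},
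\[
\hH=H_1-\tr(B_n)B+\cO_p(n^{-1/2}).
\]
Lemma~\ref{lem:upper} and Theorem~\ref{theo:lower} now imply that $\tr(B_n)\asymp_pn^{-\alpha}$. In particular, $\widehat a_1$ and its eigenvalue $\widehat\nu_1$ converge in probability to $a_1$ and $\nu_1$. Multiplying the last display by $a_2'$ on the left and by $\widehat a_1$ on the right gives
\[
(\widehat\nu_1-\nu_2)\,a_2'\widehat a_1=-\tr(B_n)\,a_2'B\widehat a_1+\cO_p(n^{-1/2}).
\]
Hence $|a_2'\widehat a_1|\asymp_pn^{-\alpha}$, and the claim follows from $|a_2'\widehat a_1|\leq\|\widehat a_1-a_1\|\leq\sqrt2\,|a_2'\widehat a_1|$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{zhang}
D.~Zhang and Z.-H. Zhou, ``(2D)$^2$PCA: Two-directional two-dimensional PCA for efficient face representation and recognition,'' \emph{Neurocomputing}, vol.~69, pp.~224--231, 2005.

\bibitem{va}
J.~Virta and A.~Artemiou, ``Structure-preserving non-linear PCA for matrices,'' \emph{IEEE Transactions on Signal Processing}, vol.~72, pp.~3658--3668, 2024. Statements and numbering refer to arXiv:2310.06485, October 2023.

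\bibitem{lin}
D.~Lin, B.~Li, and L.~Xue, ``Structure-preserving nonlinear sufficient dimension reduction for tensors,'' arXiv:2512.20057, 2025.

\bibitem{sterge20}
N.~Sterge, B.~Sriperumbudur, L.~Rosasco, and A.~Rudi, ``Gain with no pain: Efficient kernel-PCA by Nystr\"om sampling,'' arXiv:1907.05226, 2019.

\bibitem{sterge22}
N.~Sterge and B.~Sriperumbudur, ``Statistical optimality and computational efficiency of Nystr\"om kernel PCA,'' \emph{Journal of Machine Learning Research}, vol.~23, 2022.

\bibitem{chatalic}
A.~Chatalic, N.~Schreuder, L.~Rosasco, and A.~Rudi, ``Nystr\"om kernel mean embeddings,'' in \emph{International Conference on Machine Learning}, 2022.

\bibitem{hayakawa}
S.~Hayakawa, H.~Oberhauser, and T.~Lyons, ``Sampling-based Nystr\"om approximation and kernel quadrature,'' in \emph{International Conference on Machine Learning}, 2023.

\bibitem{bach}
F.~Bach, ``On the equivalence between kernel quadrature rules and random feature expansions,'' \emph{Journal of Machine Learning Research}, vol.~18, 2017.

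\bibitem{ww}
G.~W. Wasilkowski and H.~Wo\'zniakowski, ``The power of standard information for multivariate approximation in the randomized setting,'' \emph{Mathematics of Computation}, vol.~76, pp.~965--988, 2007.

\bibitem{krieg}
D.~Krieg, ``Optimal Monte Carlo methods for $L^2$-approximation,'' \emph{Constructive Approximation}, vol.~49, pp.~385--403, 2019.

\bibitem{barzilai}
D.~Barzilai and O.~Shamir, ``Generalization in kernel regression under realistic assumptions,'' in \emph{International Conference on Machine Learning}, 2024.

\bibitem{karvonen}
T.~Karvonen and C.~J. Oates, ``Why not to use the Gaussian kernel,'' arXiv:2608.26974, 2026.

\bibitem{bosq}
D.~Bosq, \emph{Linear Processes in Function Spaces}. Springer, 2000.

\bibitem{schoenberg}
I.~J. Schoenberg, ``Positive definite functions on spheres,'' \emph{Duke Mathematical Journal}, vol.~9, pp.~96--108, 1942.

\bibitem{atkinson}
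K.~Atkinson and W.~Han, \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.

\bibitem{geifman}
A.~Geifman, A.~Yadav, Y.~Kasten, M.~Galun, D.~Jacobs, and R.~Basri, ``On the similarity between the Laplace and neural tangent kernels,'' \emph{Advances in Neural Information Processing Systems}, vol.~33, 2020.

\bibitem{bg}
Yu.~A. Brudnyi and M.~I. Ganzburg, ``On an extremal problem for polynomials in $n$ variables,'' \emph{Mathematics of the USSR-Izvestiya}, vol.~7, pp.~345--356, 1973.

\bibitem{dudley}
R.~M. Dudley, ``Central limit theorems for empirical measures,'' \emph{Annals of Probability}, vol.~6, pp.~899--929, 1978.

\bibitem{vershynin}
R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
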